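\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Exact dwell-time conditions for local robust stability\\ of impulsive systems in critical cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a necessary and sufficient condition for local input-to-state stability with a gain of order $1/k$, under a fixed or an average dwell time. It applies to smooth impulsive systems whose linearization has an isometric and an exponentially stable part, and $k$ is the weighted order of the leading nonlinearity. Necessity requires that the inputs act on all critical modes.

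If the flow has a simple zero eigenvalue, the jumps are tangent to the identity and $k=3$, the condition is the average dwell-time inequality with an additional sum over pairs of impulses. It is then exact for every single impulse time sequence of bounded frequency, and the optimal gain constant is determined as well. Under cubic damping, the minimal dwell time for such a gain is given by the ground state energy of a one-dimensional hard-core gas. One average dwell time suffices for all chatter bounds if and only if the pair potential is thermodynamically stable.
\end{abstract}

\section{Introduction}

Many processes evolve continuously most of the time and change abruptly at isolated moments. If these moments do not depend on the state, the process is modeled by an impulsive system \cite{SP95}. Its robustness with respect to external inputs is usually expressed by input-to-state stability (ISS) \cite{Son89}. When the flow and the jumps act against each other, ISS holds only for some sequences of impulse times. A dwell-time condition is meant to tell for which.

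Let $N(t,s)$ be the number of impulses in $(s,t]$. In \cite{HLT08} it was proved that an exponential ISS-Lyapunov function with rate coefficients $c,d$ guarantees ISS if, for some $\mu,\lambda>0$,
\begin{equation}\label{HLT}
-c(t-s)-dN(t,s)\le \mu-\lambda(t-s)\qquad\text{for all } t\ge s .
\end{equation}
Dashkovskiy and Mironchenko \cite{DM12,DM13} allowed more general right-hand sides in \eqref{HLT}. They also treated Lyapunov functions with nonlinear rates, $\dot V\le-\varphi(V)$ and $V^+\le\alpha(V)$. For these they obtained ISS whenever consecutive impulses are at least $\theta$ apart and
\begin{equation}\label{DM}
\int_r^{\alpha(r)}\frac{ds}{\varphi(s)}\le\theta-\delta\qquad\text{for some }\delta>0\text{ and all } r>0 .
\end{equation}
In \cite{MHF20} it was shown that \eqref{DM} even gives uniform ISS under the average dwell time $\theta$, with any chatter bound.

These conditions are only sufficient. They are tight in the sense that some system with the given rates may lose stability when they are violated, which says little about the system at hand. Converse theorems are available in terms of time-varying Lyapunov functions \cite{ABT24}, for linear systems \cite{BFP26}, and for switched systems, where they involve the flow maps or a special form of the stability estimate \cite{DT25}. They do not describe the admissible sequences of a nonlinear system in terms of its coefficients.

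Nonlinear rates arise naturally in \emph{critical cases}, in which the linearization does not decide stability. The example of \cite{DM12},
\begin{equation}\label{DMex}
\dot x=-x^3+u,\qquad x^+=x+x^3+u,
\end{equation}
is of this kind. It was used there to point out a trade-off between the gain and the density of impulses. Critical cases of impulsive equations without inputs have been studied by Lyapunov functions \cite{DS11} and by center manifolds \cite{CL21}. To our knowledge, the known results give sufficient conditions or concern one fixed, mostly periodic, sequence.

In this paper we find \emph{necessary and sufficient} dwell-time conditions in critical cases. All results are local. We assume that the linearization has an isometric and an exponentially stable part, and for necessity that the inputs act on all critical modes. The property characterized is ISS with a gain $\Gamma r^{1/k}$, where $k$ is the weighted order of the leading nonlinearity. Theorem~\ref{T1} treats any number of critical modes under a fixed or an average dwell time. For one critical mode with multiplier $1$ and odd $k$, Theorem~\ref{T2} treats arbitrary sequences of bounded frequency. Apart from a borderline case it also decides ISS with arbitrary gains.

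The condition is explicit when the flow has a simple zero eigenvalue, the jumps are tangent to the identity and $k=3$. By Theorem~\ref{T3} it reads
\begin{equation}\label{pair}
-a(t-s)+bN(t,s)+\sum_{s<t_i<t_l\le t}K(t_l-t_i)\le\mu-\lambda(t-s),
\end{equation}
where $a$, $b$ and the kernel $K$ are computed from Taylor coefficients of order at most three. The sum has no counterpart in \eqref{HLT}. It appears because one impulse excites the stable modes and a later impulse feeds them back into the critical one. The worst impulse times thus form a ground state of a gas with the pair potential $-K$, and the dwell time is the size of its hard core. For $a>0$ we deduce in Theorem~\ref{T4} that a sufficient fixed dwell time always exists, while an average dwell time which suffices for all chatter bounds exists exactly when $-K$ is stable in the sense of statistical mechanics. In the opposite case no Lyapunov function satisfies \eqref{DM}, for any $\theta$.

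We use the scaling which underlies center manifold reduction \cite{Car81}, and the observation of \cite{PA99} that homogeneous systems of degree greater than one can be averaged near the origin without a small parameter. Two arguments on pair potentials are taken from \cite{Rue69} and \cite{Ven78}.

Section~\ref{Prelim} contains the notation and the standing assumptions. The dwell-time conditions are proved and illustrated in Section~\ref{Main}, and Section~\ref{Concl} summarizes the results and their limits.

\section{Preliminaries}\label{Prelim}

Let $T=\{t_1<t_2<\dots\}\subset(t_0,\infty)$ be a finite or infinite sequence without finite accumulation points. We consider the system
\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=f(x(t),u(t)), & t\in[t_0,\infty)\setminus T,\\
x(t)=g(x^-(t),u^-(t)), & t\in T,
\end{cases}
\end{equation}
where $f,g:\R^n\times\R^m\to\R^n$ are smooth and $f(0,0)=g(0,0)=0$. Inputs are bounded and right-continuous and have left limits, which we mark by a minus sign. The jump equation is abbreviated to $x^+=g(x,u)$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the supremum norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

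For $\theta>0$ and $N_0\in\N$ let $S_{\theta,N_0}$ be the class of sequences with average dwell time $\theta$ and chatter bound $N_0$, that is,
\[
N(t,s)\le N_0+(t-s)/\theta\qquad\text{for all } t\ge s\ge t_0 .
\]
The class $S_\theta:=S_{\theta,1}$ consists of the sequences with $t_{i+1}-t_i\ge\theta$. We will use the following \emph{gluing property}: pieces of sequences from $S_{\theta,N_0}$, separated by pauses of length at least $N_0\theta$, form again a sequence in $S_{\theta,N_0}$. Indeed, an interval of length $L$ which meets $\nu$ pieces contains at most $\nu N_0+(L-(\nu-1)N_0\theta)/\theta=N_0+L/\theta$ impulses.

\begin{definition}
System \eqref{sys} is \emph{locally ISS (LISS)} over a class $\cS$ with the gain $\gamma\in\mathcal K_\infty$ if there are $\beta\in\mathcal{KL}$ and $r_*>0$ such that
\[
|x(t)|\le\max\{\beta(|x(t_0)|,t-t_0),\gamma(\|u\|_\infty)\},\qquad t\ge t_0,
\]
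whenever $T\in\cS$, $|x(t_0)|\le r_*$ and $\|u\|_\infty\le r_*$. The gain is \emph{of order $1/k$} if $\gamma(r)=\Gamma r^{1/k}$. The infimum of all possible $\Gamma$ is the \emph{optimal gain constant} $\Gamma_*$.
\end{definition}

The class may consist of a single sequence. In the definition of $\Gamma_*$, both $\beta$ and $r_*$ may depend on $\Gamma$.

We study systems which in suitable coordinates $x=(y,z)\in\R^{n_c}\times\R^{n_s}$, with $n_c\ge1$ and $n_s\ge0$, have the form
\begin{equation}\label{form}
\begin{aligned}
\dot y&=\Omega y+F(y,z)+Bu+\dots, &\qquad y^+&=Ry+G(y,z)+Du+\dots,\\
\dot z&=Az+P(y)+\dots, & z^+&=Jz+Q(y)+\dots
\end{aligned}
\end{equation}
Here $\Omega$ is skew-symmetric and $R$ is orthogonal. The variables $y,z,u$ carry the integer weights $1,j,k$, where $1\le j<k$. The polynomials $F,G$ are homogeneous of weight $k$, and $P,Q$ are homogeneous of weight $j$. The dots stand for terms of weight greater than $k$ in the first line and greater than $j$ in the second. The basic case is $j=2$, $k=3$.

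For a given $T$ we denote by $\Phi(t,s)$ the transition matrix of $\dot y=\Omega y$, $y^+=Ry$, which is orthogonal. The transition matrix of $\dot z=Az$, $z^+=Jz$ is denoted by $\Psi(t,s)$.

\begin{definition}
A nonempty class $\cS$ is \emph{admissible} for \eqref{form} if it is contained in some $S_{\theta,N_0}$ and there are $C,\sigma>0$ with $|\Psi(t,s)|\le Ce^{-\sigma(t-s)}$ for all $T\in\cS$ and $t\ge s\ge t_0$.
\end{definition}

If $J$ is the identity, the second requirement only says that $A$ is Hurwitz. In general $J$ may be singular or expanding. Neither the flow nor the jump map of \eqref{form} is assumed to be stable.

\section{ISS of an impulsive system in a critical case}\label{Main}

Our conditions are formulated by means of a polynomial vector field, which is found by solving linear equations.

\begin{definition}
Given $T$, $s\ge t_0$ and $\eta\in\R^{n_c}$, put $\eta(\tau)=\Phi(\tau,s)\eta$ and let $\zeta$ solve
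\begin{equation}\label{zeta}
\dot\zeta=A\zeta+P(\eta(\tau)),\qquad \zeta(t_i)=J\zeta^-(t_i)+Q(\eta^-(t_i)),\qquad \zeta(s)=0 .
\end{equation}
The \emph{drift} of \eqref{form} over $(s,t]$ is
\[
E(t,s;\eta)=\int_s^t\Phi(\tau,s)^{-1}F(\eta(\tau),\zeta(\tau))\,d\tau
+\sum_{s<t_i\le t}\Phi(t_i,s)^{-1}G(\eta^-(t_i),\zeta^-(t_i)).
\]
\end{definition}

The drift is a homogeneous polynomial of degree $k$ in $\eta$. The direct effect of the input on $y$ is
\[
U(t,s)=\int_s^t\Phi(\tau,s)^{-1}Bu(\tau)\,d\tau+\sum_{s<t_i\le t}\Phi(t_i,s)^{-1}Du^-(t_i).
\]
It satisfies $|U(t,s)|\le I(t,s)\|u\|_\infty$, where
\[
I(t,s):=|B|(t-s)+|D|N(t,s).
\]
The point of the next lemma is that the constant $C_0$ does not depend on the length of the time interval.

\begin{lemma}\label{L1}
Let $\cS$ be admissible and $H>0$. There are $M,C_0,L_0>0$ such that the following holds for all $T\in\cS$, $s\ge t_0$ and $|\eta|\le H$.
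\begin{enumerate}
\item[(a)] For $s\le\tau\le t$ we have $|E(t,s;\eta)|\le C_0(1+t-s)$ and
\begin{equation}\label{add}
\bigl|E(t,s;\eta)-E(\tau,s;\eta)-\Phi(\tau,s)^{-1}E(t,\tau;\Phi(\tau,s)\eta)\bigr|\le C_0 .
\end{equation}
\item[(b)] Fix $L\ge L_0$ and $v>0$, and let $r>0$ be sufficiently small, independently of $T,s,\eta$. Suppose that $y(s)=r\eta$, $|z(s)|\le Mr^j$ and $\|u\|_\infty\le vr^k$. Then the solution exists on $[s,s+L]$, and there it satisfies $|z(t)|\le C_0r^j$ and
\begin{equation}\label{block}
\bigl|\Phi(t,s)^{-1}y(t)-y(s)-r^kE(t,s;\eta)-U(t,s)\bigr|\le C_0r^k .
\end{equation}
Moreover, $|z(t)|\le M(r/2)^j$ for $t\in[s+L_0,s+L]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of impulses in an interval of unit length is bounded, and $\Psi$ decays exponentially. Hence the solution of \eqref{zeta} satisfies $|\zeta|\le C_1$ with a uniform constant $C_1>0$, and
\begin{equation}\label{summable}
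\int_s^\infty|\Psi(\tau,s)|\,d\tau+\sum_{t_i>s}|\Psi^-(t_i,s)|
\end{equation}
is uniformly bounded. Put $M=2^{j+2}C_1$ and choose $L_0$ so that $|\Psi(t,s)|\le2^{-j-2}$ for $t-s\ge L_0$.

Let us replace the initial value in \eqref{zeta} by a vector $\zeta_0$ with $|\zeta_0|\le M$. This adds $\Psi(\cdot,s)\zeta_0$ to $\zeta$. Since $F$ and $G$ are Lipschitz on bounded sets and \eqref{summable} is bounded, the drift changes by at most a constant, independently of $t$. Applied at the time $\tau$ with $\zeta_0=\zeta(\tau)$, this gives \eqref{add}. The first bound in (a) follows from $|\zeta|\le C_1$.

For (b) put $\tilde\eta(t)=\Phi(t,s)^{-1}y(t)/r$ and $\tilde\zeta(t)=z(t)/r^j$. As long as these functions remain in a fixed bounded set, Taylor's formula gives
\begin{align*}
\dot{\tilde\eta}&=r^{k-1}\Phi^{-1}F(\Phi\tilde\eta,\tilde\zeta)+r^{-1}\Phi^{-1}Bu+O(r^k),\\
\dot{\tilde\zeta}&=A\tilde\zeta+P(\Phi\tilde\eta)+O(r).
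\end{align*}
The increment of $\tilde\eta$ and the new value of $\tilde\zeta$ at a jump satisfy the corresponding relations with $G,D,J,Q$. The interval $[s,s+L]$ contains a bounded number of jumps, so on it
\[
\tilde\eta(t)=\eta+O(r^{k-1}),\qquad \tilde\zeta(t)=\zeta(t)+\Psi(t,s)\tilde\zeta(s)+O(r),
\]
with constants depending on $L$ and $v$. For small $r$ these relations keep the solution inside a sufficiently large fixed ball, so they hold on the whole interval. The second relation gives both bounds on $z$.

Now insert both relations into the equations for $\tilde\eta$ and integrate. The term $\Psi(t,s)\tilde\zeta(s)$ changes the drift by at most a constant, as shown above. All other errors change it by $O(r)$, which is at most $1$ for small $r$. Multiplication by $r$ gives \eqref{block}.
\end{proof}

We call $V:\R^{n_c}\to\R_+$ a \emph{gauge} if it is positive and smooth outside the origin, $V(cy)=cV(y)$ for $c\ge0$, and $V(e^{t\Omega}y)=V(Ry)=V(y)$ for all $t$ and $y$.

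\begin{theorem}\label{T1}
Let $\cS$ be admissible for \eqref{form}.
\begin{enumerate}
\item[(a)] Suppose that there are a gauge $V$ and $\mu,\lambda>0$ such that
\begin{equation}\label{cond}
\nabla V(\eta)\cdot E(t,s;\eta)\le\mu-\lambda(t-s)\qquad\text{for } V(\eta)=1,\ T\in\cS,\ t\ge s\ge t_0 .
\end{equation}
Then the system is LISS over $\cS$ with a gain of order $1/k$.
\item[(b)] If $\cS=S_{\theta,N_0}$ and $\operatorname{rank}B=n_c$, then this condition is also necessary for LISS over $\cS$ with a gain of order $1/k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The function $I(t,s)$ grows at most linearly in $t-s$, and $\nabla V$ is bounded. So for large $\Gamma$ and new constants $\mu,\lambda>0$ we have
\begin{equation}\label{condG}
\nabla V(\eta)\cdot E(t,s;\eta)+\Gamma^{-k}|\nabla V(\eta)|\,I(t,s)\le\mu-\lambda(t-s)\qquad\text{for }V(\eta)=1 .
\end{equation}
From now on we use only \eqref{condG}. Apply Lemma~\ref{L1} with $H=\max\{|\eta|:V(\eta)\le1\}$ and $v=\Gamma^{-k}$. Choose $L\ge L_0$ such that $\mu-\lambda L+C_0\sup|\nabla V|\le-3$. Define
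\[
\rho(x)=\max\{V(y),(|z|/M)^{1/j}\},\qquad r=\max\{\rho(x(s)),\Gamma\|u\|_\infty^{1/k}\}.
\]
We claim that for small $r$
\begin{equation}\label{step}
\rho(x(s+L))\le r-r^k .
\end{equation}
This is trivial for $r=0$, so let $r>0$. By the lemma, $(|z(s+L)|/M)^{1/j}\le r/2$. Put $\eta=y(s)/r$, so that $V(\eta)\le1$. By invariance of $V$ and \eqref{block}, $V(y(s+L))=V(y(s)+\Delta)$ with $\Delta=O(r^k)$.

Let $\eps\in(0,1/2)$. If $V(\eta)\ge1-\eps$, then Taylor's formula gives
\[
V(y(s+L))\le r+r^k\Bigl[\nabla V(\eta)\cdot E(s+L,s;\eta)+|\nabla V(\eta)|\bigl(\Gamma^{-k}I(s+L,s)+C_0\bigr)\Bigr]+O(r^{2k-1}).
\]
The bracket is at most $-3$ when $V(\eta)=1$. By homogeneity it is at most $-2$ when $1-\eps\le V(\eta)\le1$, if $\eps$ is fixed small enough. Hence $V(y(s+L))\le r-r^k$ for small $r$. If $V(\eta)<1-\eps$, the same bound follows from $\Delta=O(r^k)$, because $V$ is Lipschitz. This proves \eqref{step}.

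Let $r_i$ be the value of $r$ for $s=t_0+iL$. By \eqref{step}, $r_{i+1}\le\max\{r_i-r_i^k,\Gamma\|u\|_\infty^{1/k}\}$. The map $r\mapsto r-r^k$ is increasing near zero, and $(r-r^k)^{1-k}\ge r^{1-k}+1$. Thus, for small $\rho_0:=\rho(x(t_0))$ and small inputs,
\[
r_i\le\max\bigl\{\rho_0(1+i\rho_0^{k-1})^{-1/(k-1)},\ \Gamma\|u\|_\infty^{1/k}\bigr\}.
\]
On $[t_0+iL,t_0+(i+1)L]$ the lemma gives
\begin{equation}\label{between}
|x(t)|\le Hr_i+C_0r_i^j+O(r_i^k).
\end{equation}
Together these estimates prove LISS with a gain of order $1/k$.

(b) Let the system be LISS with the gain $\Gamma r^{1/k}$. Let $\cG$ be the closure of the group generated by $R$ and all $e^{t\Omega}$. Denote by $\cF$ the set of all limits of the vector fields
\begin{equation}\label{avg}
\eta\mapsto L^{-1}W^{-1}E(s+L,s;W\eta)
\end{equation}
along sequences with $L\to\infty$, where $T\in\cS$, $s\ge t_0$ and $W\in\cG$ may vary as well. By Lemma~\ref{L1}(a), $\cF$ is a nonempty compact set of homogeneous polynomial vector fields of degree $k$. It is invariant under conjugation by $\cG$. Let $B^\dagger$ be a right inverse of $B$ and $\delta=1/|B^\dagger|$.

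\emph{Step 1.} We show that every solution of
\begin{equation}\label{limit}
\xi'(\tau)=X_\tau(\xi(\tau))+w(\tau),\qquad \xi(0)=0,
\end{equation}
with piecewise constant $X_\tau\in\cF$ and piecewise continuous $|w|\le\delta$, satisfies $|\xi|\le\Gamma$. Fix such a solution on a compact interval, with $w$ right-continuous. Take $H=1+\max|\xi|$ in Lemma~\ref{L1}, and let $\eps>0$.

Call a finite pattern of impulses a \emph{connector} if it begins and ends with a pause of length at least $N_0\theta$ and its impulses, if any, are separated by such pauses. The matrices $\Phi$ of connectors form a semigroup. Its closure is a closed subsemigroup of a compact group, hence a group. It contains $e^{t\Omega}$ and $e^{t\Omega}Re^{t\Omega}$ for all large $t$, so it equals $\cG$. By compactness, connectors of length at most some $L_1\ge1$ approximate every element of $\cG$ within $\eps$.

For each of the finitely many values $X$ of $X_\tau$ choose a piece of a sequence from $\cS$, of length $L\ge\max\{L_0,L_1/\eps\}$, and $W\in\cG$ such that \eqref{avg} is within $\eps$ of $X$. An \emph{$X$-block} consists of a connector which brings $\Phi(\cdot,t_0)$ within $\eps$ of $W$, followed by this piece.

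Given a small $r>0$, put $\tau=r^{k-1}(t-t_0)$. Build $T$ from consecutive blocks, using an $X_\tau$-block when the block starts at the slow time $\tau$. Then $T\in\cS$ by the gluing property. Take $x(t_0)=0$ and
\[
u(t)=r^kB^\dagger\Phi(t,t_0)w(\tau),
\]
except that $u=0$ on short intervals before the impulses, of total length at most $\eps$ in each block. Then $\|u\|_\infty\le r^k$.

Put $\xi_r(t)=\Phi(t,t_0)^{-1}y(t)/r$. Suppose that $|\xi_r|\le H$ and $|z|\le Mr^j$ at the start of a block of length $L'$. By Lemma~\ref{L1} the bound on $z$ holds at its end as well. By \eqref{add} and \eqref{block}, the increment of $\xi_r$ over the block is
\[
r^{k-1}L'\bigl(X_\tau(\xi_r)+\bar w+O(\eps)\bigr),
\]
where $\bar w$ is the mean of $w$ over the block. The constant in $O(\eps)$ does not depend on $\eps$ or $r$, since the connector and the errors in the lemma contribute $O(L_1)=O(\eps L')$. This is an Euler scheme for \eqref{limit} whose steps tend to zero with $r$. By Gronwall's inequality, $\xi_r$ stays within $O(\eps)$ of $\xi$ for small $r$, and in particular $|\xi_r|\le H$ if $\eps$ is small. LISS gives $|\xi_r|\le\Gamma$. Letting $\eps\to0$ we obtain $|\xi|\le\Gamma$.

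\emph{Step 2.} Choose a ball around the origin on which $|X|\le\delta/2$ for all $X\in\cF$. Each of its points can be reached by \eqref{limit}, along a straight segment. Let $\eta$ solve $\eta'(\vartheta)=X_\vartheta(\eta(\vartheta))$, starting in this ball, with piecewise constant $X_\vartheta\in\cF$. Put $c=\delta/(\Gamma+1)$ and
\[
\xi(\tau)=e^{c\tau}\eta(\vartheta(\tau)),\qquad \vartheta(\tau)=\frac{e^{(k-1)c\tau}-1}{(k-1)c}.
\]
By homogeneity $\xi'=X_{\vartheta(\tau)}(\xi)+c\xi$, and $|c\xi|\le\delta$ as long as $|\xi|\le\Gamma+1$. By Step~1, $|\xi|\le\Gamma$ for all times. This means that
\[
|\eta(\vartheta)|\le\Gamma\,(1+(k-1)c\vartheta)^{-1/(k-1)} .
\]
The estimate extends to measurable $X_\vartheta$ by approximation. By homogeneity the origin is therefore globally asymptotically stable, uniformly with respect to $X_\vartheta\in\cF$.

\emph{Step 3.} By the converse theorem of \cite{LSW96} for uniformly globally asymptotically stable systems with disturbances in a compact set, there is a smooth, proper and positive definite $V_0$ with $\nabla V_0\cdot X<0$ outside the origin for all $X\in\cF$. Following \cite{Ros92}, take a smooth nondecreasing $\omega$ which equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. With the Haar measure $dW$ put
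\[
V(\eta)=\int_{\cG}\int_0^\infty\omega\bigl(V_0(\varrho W\eta)\bigr)\,\frac{d\varrho}{\varrho^2}\,dW .
\]
This is a gauge. Since the fields in $\cF$ are homogeneous and $\cF$ is invariant under $\cG$, differentiation under the integral gives $\nabla V\cdot X<0$ outside the origin. By compactness, $\nabla V\cdot X\le-2\lambda$ on $\{V=1\}$ for some $\lambda>0$ and all $X\in\cF$.

The distance from $E(s+L,s;\cdot)/L$ to $\cF$ tends to zero as $L\to\infty$, uniformly in $T$ and $s$. Hence $\nabla V\cdot E(s+L,s;\cdot)\le-\lambda L$ on $\{V=1\}$ for large $L$. For bounded $L$ the drift is bounded, and \eqref{cond} follows.
\end{proof}

\begin{remark}
Let $n_s=0$, $\Omega=0$ and let $R$ be the identity. Then $E=(t-s)F+N(t,s)G$, and for $\cS=S_{\theta,N_0}$ condition \eqref{cond} is equivalent to
\[
\nabla V\cdot F<0,\qquad \nabla V\cdot(\theta F+G)<0\qquad\text{on }\{V=1\}.
\]
It does not involve $N_0$, so in this case the fixed and the average dwell time coincide. It compares the flow and the jump at each point, whereas \eqref{DM} compares their worst cases on a level set.
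\end{remark}

\begin{remark}
For a pair of imaginary eigenvalues we have $n_c=2$ and $\Omega\ne0$. Every gauge is then a multiple of $|y|$. No function has to be found, and \eqref{cond} becomes $\eta\cdot E(t,s;\eta)\le\mu-\lambda(t-s)$ for $|\eta|=1$.
\end{remark}

\subsection{Systems with one critical mode}

For $n_c=1$ a stronger result holds, and no gluing of sequences is needed. Let $\Omega=0$ and $R=1$, and write $E(t,s):=E(t,s;1)$. For $c\ge0$ define
\[
\ell(c)=\limsup_{L\to\infty}\frac1L\,\sup_{T\in\cS,\ s\ge t_0}\bigl(E(s+L,s)+cI(s+L,s)\bigr).
\]
If $\cS\subset S_{\theta,N_0}$, the difference quotients of $\ell$ lie between $|B|$ and $|B|+|D|/\theta$. So for $B\ne0$ the function $\ell$ is continuous, strictly increasing and unbounded.

\begin{theorem}\label{T2}
Let $n_c=1$, $R=1$ and $B\ne0$, let $k$ be odd, and let $\cS$ be any admissible class.
\begin{enumerate}
\item[(a)] The system is LISS over $\cS$ with a gain of order $1/k$ if and only if $\ell(0)<0$. Equivalently, there are $\mu,\lambda>0$ with $E(t,s)\le\mu-\lambda(t-s)$ for all $T\in\cS$ and $t\ge s\ge t_0$.
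\item[(b)] If $\ell(0)>0$, the system is not LISS over $\cS$ with any gain.
\item[(c)] If $\ell(0)<0$ and $j\ge2$, then $\Gamma_*=c_*^{-1/k}$, where $c_*$ is the zero of $\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell(0)<0$ and $\Gamma^{-k}<c_*$. Since $k$ is odd, \eqref{condG} holds with $V(y)=|y|$. The proof of Theorem~\ref{T1}(a) gives LISS with a gain of order $1/k$. If $j\ge2$, the right-hand side of \eqref{between} is $(1+o(1))r_i$, and hence $\Gamma_*\le c_*^{-1/k}$.

Conversely, let the system be LISS with a gain $\gamma$. Put $c=\Gamma^{-k}$ if $\gamma(r)=\Gamma r^{1/k}$, and $c=0$ otherwise. All remaining assertions follow once we show that $\ell(c)\le0$.

Apply Lemma~\ref{L1} with $H=1$. Fix $L\ge L_0$ with $|B|L\ge3$, and then $\delta>0$ with $C_0(2+L)(2\delta)^k\le1$. Let $\eps>0$ be small and $T\in\cS$. Put $s_i=t_0+iL$, and let $E_i,I_i,U_i$ be the values of $E,I,U$ for the interval $(s_i,s_{i+1}]$.

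Take $x(t_0)=0$ and an input with $|u|=\eps^k$ as follows. On short intervals before the impulses let $Du=|D|\eps^k$, and elsewhere let $Bu=|B|\eps^k$. If these intervals are short enough, then $U_i\ge\eps^k(I_i-1)$.

Write $y_i=y(s_i)$ and $r_i=\max\{|y_i|,\delta\eps\}$. By LISS, $|y_i|\le\gamma(\eps^k)$, so all $r_i$ are uniformly small. We have $|z(s_i)|\le Mr_i^j$ for all $i$. Indeed, if this holds for some $i$, then the lemma applies with $r=r_i$ and $v=\delta^{-k}$. It gives $|z(s_{i+1})|\le M(r_i/2)^j$ and $y_{i+1}-y_i=O(r_i^k)$, so that $r_{i+1}\ge r_i/2$. By \eqref{block} we thus have for all $i$
\begin{equation}\label{lower}
y_{i+1}-y_i\ge E_iy_i^k-C_0r_i^k+\eps^k(I_i-1).
\end{equation}

If $|y_i|\le2\delta\eps$, the right-hand side is at least $\eps^k$, by the choice of $L$ and $\delta$. If $y_i\ge2\delta\eps$, then $y_{i+1}\ge y_i/2\ge\delta\eps$. Consequently $y_i\ge\delta\eps$, that is $r_i=y_i$, for all $i\ge i_0$, where $i_0$ does not depend on $T$.

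For these $i$ put $w_i=-y_i^{1-k}/(k-1)$. This sequence is bounded, uniformly in $T$. Moreover $\eps^k/y_i^k\ge c$. For small $\eps$, inequality \eqref{lower} gives
\[
w_{i+1}-w_i=\frac{y_{i+1}-y_i}{y_i^k}+O(y_i^{k-1})\ge E_i+cI_i-(C_0+c+1).
\]
Any time interval is, up to two parts of bounded length, a union of consecutive intervals $(s_i,s_{i+1}]$ with $i\ge i_0$. We sum over them and use \eqref{add}. This yields $\ell(c)\le(2C_0+c+1)/L$. As $L$ was arbitrarily large, $\ell(c)\le0$.
\end{proof}

\begin{remark}
Let $\cS=S_{\theta,N_0}$. By gluing longer and longer pieces which nearly attain the supremum in the definition of $\ell(0)$, we obtain a single sequence with the same value of $\ell(0)$. So in the setting of Theorem~\ref{T2}, LISS with a gain of order $1/k$ for each sequence separately already implies this property uniformly over the class.
\end{remark}

\subsection{Example}

For the system \eqref{DMex} we have $k=3$, and we may take $j=2$ because $n_s=0$. Further,
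\[
E(t,s)=-(t-s)+N(t,s),\qquad I(t,s)=(t-s)+N(t,s).
\]
Over $S_{\theta,N_0}$ this gives $\ell(c)=-1+1/\theta+c(1+1/\theta)$. The bound $\theta>1$ found in \cite{DM12} is therefore sharp, and for $\theta>1$
\[
\Gamma_*=\Bigl(\frac{\theta+1}{\theta-1}\Bigr)^{1/3}.
\]
Thus the trade-off observed there is a property of the system, and no other Lyapunov function can remove it.

\subsection{Jumps tangent to the identity}

We now consider an arbitrary smooth system \eqref{sys} for which $D_xg(0,0)$ is the identity, and $D_xf(0,0)$ has a simple zero eigenvalue and all other eigenvalues in the open left half-plane. After a linear change of coordinates it reads
\begin{equation}\label{tangent}
\begin{aligned}
\dot y&=f_2y^2+f_3y^3+y\bar fz+Bu+\dots, &\quad y^+&=y+g_2y^2+g_3y^3+y\bar gz+Du+\dots,\\
\dot z&=Az+py^2+\dots, & z^+&=z+qy^2+\dots
\end{aligned}
\end{equation}
Here $A$ is Hurwitz, $\bar f,\bar g$ are row vectors, $p,q$ are column vectors, and $y,z,u$ have the weights $1,2,3$. We define
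\[
a=\bar fA^{-1}p-f_3,\qquad b=g_3-\bar gA^{-1}p-\bar fA^{-1}q,\qquad K(\tau)=\bar g\,e^{A\tau}q,
\]
and
\[
\Pi(t,s)=bN(t,s)+\sum_{s<t_i<t_l\le t}K(t_l-t_i).
\]
If $f_2=0$, the flow on its center manifold is $\dot y=-ay^3+\dots$, so $a>0$ means cubic damping. The quantity $-\Pi$ is the energy of particles at the points $t_i$, with pair potential $-K$ and chemical potential $b$.

\begin{theorem}\label{T3}
Consider the system \eqref{tangent} with $B\ne0$. If $(f_2,g_2)\ne(0,0)$, it is not LISS over $S_\theta$ for any $\theta$. If $f_2=g_2=0$, the following holds.
\begin{enumerate}
\item[(a)] Let $\cS$ be a nonempty subset of some $S_{\theta,N_0}$. The system is LISS over $\cS$ with a gain of order $1/3$ if and only if there are $\mu,\lambda>0$ such that \eqref{pair} holds for all $T\in\cS$ and $t\ge s\ge t_0$.
\item[(b)] The limit
\[
\Lambda(\theta,N_0)=\lim_{L\to\infty}\frac1L\,\sup_{T\in S_{\theta,N_0}}\Pi(t_0+L,t_0)
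\]
exists and is approached with an error $O(1/L)$. The system is LISS over $S_{\theta,N_0}$ with a gain of order $1/3$ if and only if $\Lambda(\theta,N_0)<a$.
\item[(c)] If $\Lambda(\theta,N_0)>a$, there is a periodic sequence in $S_{\theta,N_0}$ for which the system is not LISS with any gain.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the impulses be equally spaced at distance $\tau$, and let $u=0$. On its center manifold $z=O(y^2)$ the return map is $y\mapsto y+(\tau f_2+g_2)y^2+O(y^3)$. It is unstable unless $\tau f_2+g_2=0$. Stability for all $\tau\ge\theta$ thus forces $f_2=g_2=0$.

(a) Now \eqref{tangent} has the form \eqref{form} with $j=2$, $k=3$, and $\cS$ is admissible. The solution of \eqref{zeta} for $\eta=1$ is
\[
\zeta(\tau)=-A^{-1}p+e^{A(\tau-s)}A^{-1}p+\sum_{s<t_i\le\tau}e^{A(\tau-t_i)}q .
\]
We insert it into
\[
E(t,s)=\int_s^t\bigl(f_3+\bar f\zeta(\tau)\bigr)d\tau+\sum_{s<t_l\le t}\bigl(g_3+\bar g\zeta^-(t_l)\bigr)
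\]
and use $\int_{t_i}^te^{A(\tau-t_i)}d\tau=-A^{-1}+A^{-1}e^{A(t-t_i)}$. The terms which contain $e^{A(\tau-s)}$, $e^{A(t_l-s)}$ or $e^{A(t-t_i)}$ have a bounded total. Therefore
\[
E(t,s)=-a(t-s)+\Pi(t,s)+O(1),
\]
uniformly over $\cS$, and Theorem~\ref{T2}(a) applies.

(b), (c) Since $K$ decays exponentially, there is a constant $C$ such that
\begin{equation}\label{cut}
\sum_{t_i\le\tau<t_l}|K(t_l-t_i)|\le C\qquad\text{for all }T\in S_{\theta,N_0}\text{ and all }\tau .
\end{equation}
Let $h(L)$ be the supremum in (b). It bounds $\Pi$ on every interval of length $L$, and $0\le h(L)=O(1+L)$. Cutting a long interval into parts of length $L$, we get from \eqref{cut}
\[
\limsup_{L'\to\infty}\frac{h(L')}{L'}\le\frac{h(L)+C}{L}.
\]
On the other hand, take a piece of length $L$ with $\Pi\ge h(L)-1$ and repeat it with the period $L+N_0\theta$. The resulting sequence lies in $S_{\theta,N_0}$. By \eqref{cut}, $\Pi$ grows along it at a rate of at least $(h(L)-1-C)/(L+N_0\theta)$.

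These two bounds prove that the limit exists, with the stated error, and that it is approached by periodic sequences. Since $\ell(0)=\Lambda-a$, the remaining assertions follow from Theorem~\ref{T2}.
\end{proof}

\begin{remark}
The function $\Lambda$ is nonincreasing in $\theta$ and does not depend on $f_3$. The minimal dwell time for a gain of order $1/3$ is
\[
\theta_*(N_0)=\inf\{\theta>0:\Lambda(\theta,N_0)<a\}.
\]
A monotone function takes at most countably many values on intervals of constancy. So for given $b$ and $K$ and all but countably many $a$, the same number is the threshold for LISS with an arbitrary gain.
\end{remark}

Next we determine when the chatter bound matters, and when equally spaced impulses are the worst ones. For the spacing $\tau$, the growth rate of $\Pi$ is
\[
\Lambda_0(\tau)=\frac1\tau\Bigl(b+\sum_{i=1}^\infty K(i\tau)\Bigr).
\]

\begin{theorem}\label{T4}
Consider the system \eqref{tangent} with $f_2=g_2=0$, $B\ne0$ and $a>0$.
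\begin{enumerate}
\item[(a)] The number $\theta_*(N_0)$ is finite for every $N_0$.
\item[(b)] There is a $\theta$ such that the system is LISS over $S_{\theta,N_0}$ for every $N_0$ if and only if
\begin{equation}\label{copos}
\sum_{i,l=1}^NK(|s_i-s_l|)\le0\qquad\text{for all }N\in\N\text{ and }s_1,\dots,s_N\in\R .
\end{equation}
If \eqref{copos} holds, every $\theta>0$ with $a\theta>b-K(0)/2$ has this property. If it fails, then for every $\theta$ the system is not LISS for some periodic sequence with mean spacing $\theta$.
\item[(c)] If $K$ is concave, or if $K$ is nonincreasing and $N_0=1$, then
\[
\Lambda(\theta,N_0)=\sup_{\tau\ge\theta}\Lambda_0(\tau).
\]
In particular, this formula holds whenever $n\le2$ and $N_0=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\theta\ge1$ we have $S_{\theta,N_0}\subset S_{1,N_0}$. Hence $\Pi(t,s)\le C'N(t,s)$, with a constant $C'>0$ that does not depend on $\theta$. So $\Lambda(\theta,N_0)\le C'/\theta<a$ for large $\theta$.

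(b) If \eqref{copos} holds, then $\Pi(t,s)\le(b-K(0)/2)N(t,s)$. Thus $\Lambda(\theta,N_0)\le\max\{0,b-K(0)/2\}/\theta$ for all $N_0$, and Theorem~\ref{T3}(b) applies.

Now let the sum in \eqref{copos} equal $\kappa>0$ for some $s_1,\dots,s_N$. We use the collapse argument of \cite[Section~3.2]{Rue69}. Replace each $s_i$ by $\nu$ points, all distinct and so close to $s_i$ that the double sum over the $\nu N$ points is at least $\kappa\nu^2/2$. For this cluster $\Pi\ge\kappa\nu^2/4-O(\nu)$.

Repeat the cluster with the period $\nu N\theta$. For large $\nu$ this gives a sequence in $S_{\theta,\nu N}$ with mean spacing $\theta$. The diameter of a cluster is bounded and $K$ decays exponentially, so the interaction of one cluster with all later ones tends to zero as $\nu\to\infty$. For this sequence
\[
\ell(0)\ge-a+\frac{\kappa\nu}{4N\theta}-O(1),
\]
which is positive for large $\nu$. By Theorem~\ref{T2}(b) the system is not LISS.

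(c) Equally spaced sequences give $\Lambda\ge\sup_{\tau\ge\theta}\Lambda_0(\tau)$. This supremum is nonnegative, since $\Lambda_0(\tau)\to0$ as $\tau\to\infty$. For the opposite inequality consider a piece of length $L$ with $N\ge1$ impulses.

If $K$ is nonincreasing, then $K\ge0$. For $N_0=1$ we have $t_{l+i}-t_l\ge i\theta$ and $N\theta\le L+\theta$. Hence $\Pi\le N\theta\Lambda_0(\theta)\le(L+\theta)\max\{0,\Lambda_0(\theta)\}$.

If $K$ is concave, we argue as in \cite{Ven78}. Extend the piece with the period $L'=L+N_0\theta$, and put $\tau=L'/N\ge\theta$. For each $i$ the distances $t_{l+i}-t_l$, $l=1,\dots,N$, have the mean $i\tau$. Jensen's inequality gives $\sum_{l=1}^NK(t_{l+i}-t_l)\le NK(i\tau)$. Summing over $i$ and using \eqref{cut}, we get $\Pi\le L'\Lambda_0(\tau)+C$.

In both cases the formula follows as $L\to\infty$. For $n\le2$ the kernel is a real multiple of one decaying exponential, so it is concave or nonincreasing.
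\end{proof}

\begin{remark}
The proof of (b) shows that \eqref{copos} holds exactly when the pair energy of $N$ particles is bounded below by a multiple of $N$. This is the thermodynamic stability of the potential $-K$ \cite{Rue69}. It requires $\bar gq\le0$. It holds if $\operatorname{Re}\bar g(\mathrm i\omega-A)^{-1}q\le0$ for all $\omega\in\R$, because twice this function is the Fourier transform of $K(|\cdot|)$.
\end{remark}

\begin{remark}\label{noV}
If \eqref{copos} fails, then no ISS-Lyapunov function with positive definite $\varphi$ satisfies \eqref{DM}, for any $\theta$ and on any neighborhood of the origin. Otherwise, for a periodic sequence with mean spacing $\theta$, the quantity $\int^{V(x)}ds/\varphi(s)$ would drop by at least $\delta$ per period along small nonzero unforced solutions. The origin would be asymptotically stable. For a periodic system this implies LISS, contrary to Theorem~\ref{T4}(b). So under the open condition $\bar gq>0$, the criteria \eqref{HLT} and \eqref{DM} give no bound on the minimal dwell time, although it is finite.
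\end{remark}

\subsection{Examples with interacting impulses}

Consider the polynomial system
\begin{equation}\label{family}
\begin{aligned}
\dot y&=-ay^3+u, &\qquad y^+&=y+by^3+y\sum_{i=1}^{n-1}\kappa_iz_i,\\
\dot z_i&=-iz_i, & z_i^+&=z_i+y^2,\qquad i=1,\dots,n-1,
\end{aligned}
\end{equation}
with $a>0$. Its kernel is $K(\tau)=\sum_i\kappa_ie^{-i\tau}$.

Let $n=2$, $b=0$ and $\kappa_1>0$. By Theorem~\ref{T4}(c), the minimal dwell time is the positive root of
\[
a\theta(e^\theta-1)=\kappa_1 .
\]
Below this value the system is not LISS with any gain. No average dwell time suffices for all chatter bounds, and Remark~\ref{noV} applies. Note that on the center manifold $z=0$ of the flow, a jump does not change $y$ at all.

For $n=3$ equally spaced impulses need not be the worst ones. Take $b=0$ and $K(\tau)=2e^{-2\tau}-e^{-\tau}$. Then $\sum_{i\ge1}K(i\tau)=-1/(e^\tau+1)<0$, so the system is LISS for every constant spacing. But $K(\theta)>0$ for $\theta<\ln2$, and widely separated pairs of impulses show that $\Lambda(\theta,1)>0$. For such $\theta$ and small $a$ the system is not LISS over $S_\theta$.

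In general, the ground state problem cannot be replaced by a test on sequences with a bounded number of impulses per period.

\begin{proposition}
For every $N\in\N$ there is a system \eqref{family} which is LISS for each periodic sequence in $S_1$ with at most $N$ impulses per period, but is not LISS for some other periodic sequence in $S_1$.
\end{proposition}

\begin{proof}
Take $\nu=4N+5$ points whose consecutive distances exceed $1$ and are linearly independent over $\mathbb Q$. Let $\mathcal D$ be the set of their pairwise distances. In the basis of consecutive distances, the elements of $\mathcal D$ are distinct vectors with entries $0$ and $1$. No three such vectors are collinear. Hence $(d_2-d_1)/(d_3-d_2)$ is irrational for $d_1<d_2<d_3$ in $\mathcal D$.

For three terms in $[0,1+\max\mathcal D]$ of an arithmetic progression with step at least $1$, the corresponding ratio belongs to a fixed finite set of rational numbers. So there is $\eps\in(0,1/2)$ such that each of these progressions has at most two terms within $\eps$ of $\mathcal D$.

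Let $K_0:\R_+\to[0,1]$ be continuous, equal to $1$ on $\mathcal D$ and equal to $0$ outside the $\eps$-neighborhood of $\mathcal D$. By the Weierstrass theorem in the variable $e^{-\tau}$, there are $n$ and $\kappa_i$ with $|K(\tau)-K_0(\tau)|\le e^{-\tau}/4$. For sequences in $S_1$, replacing $K$ by $K_0$ changes $\Pi$ by at most $1/4$ per impulse. Put $b=-2N-1$.

Consider a periodic sequence in $S_1$ with at most $N$ impulses per period. The distances from one impulse to the later ones lie in at most $N$ progressions with step at least $1$. So each impulse contributes at most $b+2N+1/4<0$ to $\Pi$, and the system is LISS for every $a>0$ by Theorem~\ref{T3}(a).

Now repeat the $\nu$ chosen points with a large period. They contribute on average at least $b+(\nu-1)/2-1/4>0$ per impulse, so $\Lambda(1,1)>0$. It remains to take $0<a<\Lambda(1,1)$ and to apply Theorem~\ref{T3}(c).
\end{proof}

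\section{Conclusion}\label{Concl}

We have characterized local ISS with a gain of order $1/k$ over admissible dwell-time classes, for systems of the form \eqref{form} whose inputs act on all critical modes. For a simple zero eigenvalue and jumps tangent to the identity, the characterization for $k=3$ is the inequality \eqref{pair}, and it is exact for each sequence of bounded frequency. It shows that the number of impulses does not determine stability, since their mutual distances enter at the same order. It also exhibits an open set of these systems which have a finite minimal dwell time but admit no Lyapunov function satisfying \eqref{DM}.

The results are local, so for global ISS they give only necessary conditions. In the borderline case $\ell(0)=0$ they do not decide whether LISS holds with a weaker gain. Natural next steps are to treat this case by means of higher-order terms, and to allow linear parts with Jordan blocks in the critical modes.

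\end{document}
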